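# The limits of error magnitude for deconvolution with unknown ordinary smooth error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A density is to be recovered from $n$ observations contaminated by errors of magnitude $\sigma$, together with $m$ observations of the error alone. For ordinary smooth errors of order $\beta$, the risk bound of Wang and Ye (2012) tends to zero when $\min\{n,m\}\gg\sigma^{2\beta}$. We determine how far this can be improved when $\sigma\ge1$ and $\beta>1$, assuming that the density has smoothness at least one and that the class constants are not too restrictive. Over their density class, uniformly consistent estimation in $L^2$ is possible if and only if
$$\min\{n,m\}\gg\sigma^{2\beta-1}\quad\text{and}\quad nm\gg\sigma^{4\beta-1}.$$
For densities supported on $[-1,1]$, we find the exact order of the minimax risk in $n$, $m$ and $\sigma$. It contains a term in the product $nm$ that is invisible at a fixed error level, so an unknown error distribution can cost a polynomial factor even when $m=n$. The ridge-based kernel estimator is inconsistent for all deterministic bandwidths when $m\ll\sigma^{2\beta}$.

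**Keywords:** deconvolution; unknown error; error magnitude; minimax lower bound; van Trees inequality

## 1. Introduction

The difficulty of a measurement error problem depends on the size of the errors as well as on their smoothness. Suppose that we observe
$$W_j=X_j+\sigma Z_j,\quad 1\le j\le n,\qquad U'_k=\sigma Z'_k,\quad 1\le k\le m. \tag{1}$$
All the $X_j$, $Z_j$ and $Z_k'$ are independent. The $X_j$ have density $f_X$, which is to be estimated. The $Z_j$ and $Z'_k$ are distributed as a variable $Z$ with unit variance and unknown law. We put $U=\sigma Z$ and write $\varphi$ for characteristic functions and Fourier transforms, and $\widehat\varphi$ for empirical characteristic functions.

The usual estimators divide $\widehat\varphi_W$ by a regularized version of $\widehat\varphi_U$. Wang and Ye (2012) proposed the ridge-based kernel estimator
$$\widehat f_{\rm ridge}(x)=\frac1{2\pi}\int e^{-itx}\varphi_K(th)\,\widehat\varphi_W(t)\,\frac{\widehat\varphi_U(-t)}{\max\{|\widehat\varphi_U(t)|^2,m^{-1}\}}\,dt. \tag{2}$$
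For a density of smoothness $s$ and ordinary smooth errors of order $\beta$, their Theorem 2.1(ii) bounds the mean integrated squared error by a multiple of
$$\big(\sigma^{2\beta}/\min\{n,m\}\big)^{2s/(2s+2\beta+1)}. \tag{3}$$
Their discussion concentrates on small errors, but the statement puts no upper limit on $\sigma$. They give no lower bound.

Much is known at a fixed error level. Fan (1991) obtained optimal rates for a known error distribution. With an estimated one, Neumann (1997) and Johannes (2009) established the minimax rate $n^{-2s/(2s+2\beta+1)}+m^{-\min\{1,s/\beta\}}$ over Sobolev classes, and Comte and Lacour (2011) constructed adaptive estimators. Vanishing errors were studied by Fan (1992), Delaigle (2008), van Es and Gugushvili (2008), and Durot and Mukherjee (2024). Recently, Xiong et al. (2026) bounded the Wasserstein error of the nonparametric maximum likelihood estimator under known Laplace noise whose scale may vary with $n$. We know of no minimax result for errors that are both large and of unknown distribution.

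In this paper we treat that case. The bound (3) suggests that each sample must be much larger than $\sigma^{2\beta}$, and that noise observations beyond the first $n$ do not affect the rate. Neither is true of the minimax risk. Either sample may be smaller by almost a factor $\sigma$, but the two samples have to share this gain.

Several ingredients come from earlier work. The lower bound uses the van Trees argument (Gill and Levit 1995) and Neumann's (1997) device of offsetting a change in the target by a change in the error. We give $\varphi_Z$ random phases and integrate by parts in them. This replaces the usual score by a smaller, second-order one, in the spirit of Bhattacharyya (1946). The estimator borrows local polynomial fitting in frequency (Schoukens et al. 2009) and the direct and reverse spectral ratios (Mitchell 1982) from the estimation of frequency responses.

Section 2 states the results. Section 3 describes the estimator that attains the minimax rate, and Section 4 gives an example. All proofs are in Section 5.

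## 2. The minimax risk and its asymptotic properties

We use the density class of Wang and Ye (2012),
$$\mathcal F=\Big\{\text{densities } f:\ \|f^{(\nu)}-f^{(\nu)}(\cdot+\delta)\|_2\le B|\delta|^\alpha\ \text{for all }\delta,\ \ f\le B\Big\},$$
where $\nu$ is an integer and $\alpha\in[0,1)$. Put $s=\nu+\alpha$, and let $\mathcal F^0$ consist of the members of $\mathcal F$ supported on $[-1,1]$. Let $\mathcal G$ be the set of laws of $Z$ with $\operatorname{Var}(Z)=1$ and
$$d_0(1+|t|)^{-\beta}\le|\varphi_Z(t)|\le d_1(1+|t|)^{-\beta}\quad\text{for all }t.$$
For $\mathcal H=\mathcal F$ or $\mathcal F^0$, the minimax risk in model (1) is
$$R(\mathcal H)=\inf_{\widehat f}\ \sup_{f_X\in\mathcal H,\ Z\in\mathcal G}\mathbb E\int|\widehat f-f_X|^2 .$$
Estimators may depend on $\sigma$ and on the class parameters. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\nu,\alpha,B,\beta,d_0,d_1$. We write $x\ll y$ when $x/y\to0$.

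We need two conditions.

- **(A)** $\nu\ge1$, $\beta>1$, $\sigma\ge1$ and $n,m\ge2$.
- **(B)** $B\ge B_*$, $0<d_0\le d_*$ and $d_1\ge d^*$, where $B_*,d_*,d^*$ are positive constants, depending only on $s$ and $\beta$, that are fixed in Section 5.

Condition (B) gives the classes enough room and is used only for lower bounds. The results are expressed through
$$\varepsilon_1=\frac{\sigma^{2\beta-1}}n,\qquad\varepsilon_2=\frac{\sigma^{4\beta-1}}{nm},\qquad\varepsilon_3=\frac{\sigma^{2\beta-1}}m$$
and the rate
$$r=\min\Big\{1,\ \ \varepsilon_1^{\frac{2s}{2s+2\beta+1}}+\varepsilon_2^{\frac{2s}{2s+4\beta+1}}+\ell\,\varepsilon_3^{\min\{1,\,s/\beta\}}\Big\}. \tag{4}$$
Here $\ell=\log(e+1/\varepsilon_3)$ if $s=\beta$ and $\alpha>0$, and $\ell=1$ otherwise.

**Theorem 2.1.** *The following hold uniformly in $n$, $m$ and $\sigma$.*

*(i) Under (A) and (B), $R(\mathcal F)\ge R(\mathcal F^0)\gtrsim r$.*

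*(ii) Under (A), the maximal risk of Algorithm 1 over $\mathcal F^0\times\mathcal G$ is $\lesssim r$.*

The lower bound also locates the boundary of consistency on the whole class $\mathcal F$, with no support or moment condition on $X$ and no logarithmic gap.

**Theorem 2.2.** *Assume (A) and (B), and let $(n,m,\sigma)$ vary along any sequence. Then $R(\mathcal F)\to0$ if and only if*
$$\min\{n,m\}\gg\sigma^{2\beta-1}\quad\text{and}\quad nm\gg\sigma^{4\beta-1}.$$

A finer analysis of (2) cannot reach this boundary.

**Proposition 2.3.** *Fix $f_X\in\mathcal F$, $Z\in\mathcal G$ and a bounded integrable kernel $K$. If $m\ll\sigma^{2\beta}$, then for all deterministic bandwidths*
$$\liminf\ \mathbb E\int|\widehat f_{\rm ridge}-f_X|^2\ge\int f_X^2 .$$
*If also $m\ll n$, the same holds for all data-driven bandwidths.*

Since $\varepsilon_2=\sigma\varepsilon_1\varepsilon_3$, the middle term of (4) does not affect the order of $r$ when $\sigma$ is bounded. One then recovers the rate of Neumann (1997), apart from the factor $\ell$, which appears because $\mathcal F$ is larger than a Sobolev ball when $\alpha>0$.

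For growing $\sigma$ the middle term can dominate. With $m=n$ it does so throughout the range
$$\sigma^{2\beta-1/2}\ll n\ll\sigma^{2\beta+2\beta/(2s+1)} .$$
A statistician who knew the error distribution could simulate an arbitrarily large noise sample and would pay only the first term of (4).

## 3. A local polynomial estimation method

The idea can be described informally. If $X$ is bounded, $\varphi_X$ varies on the unit scale, while the sampling errors of $\widehat\varphi_W$ and $\widehat\varphi_U$ decorrelate on the scale $1/\sigma$. A unit window of frequencies therefore holds about $\sigma$ noisy pairs $(\varphi_X\varphi_U,\varphi_U)$ whose ratios are described by a few parameters. Pooling them gains a factor $\sigma$, even where $|\varphi_U|\ll m^{-1/2}$. Each pair also brings its own nuisance parameter, so the product of the two sampling errors matters. Regression with many weak instruments behaves similarly (Bekker 1994; Chao and Swanson 2005).

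Put $w(t)=(1+\sigma|t|)^\beta$, $a=\varphi_X$ and $\theta=w\varphi_U$, so that $d_0\le|\theta|\le d_1$. Split each sample into two parts whose sizes differ by at most one. Let $y,y'$ be $w$ times the empirical characteristic functions of the two contaminated parts. Define $z,z'$ in the same way from the noise sample. Then
$$\widehat p_0=z\overline{z'},\qquad\widehat p_1=y\bar z,\qquad\widehat p_2=y\overline{y'}$$
are unbiased for
$$p_0=|\theta|^2,\qquad p_1=ap_0,\qquad p_2=|a|^2p_0 .$$
The function $a$ solves both $p_1=ap_0$ and $p_2=a\bar p_1$. We use the first equation where $a$ is small and the second where it is large. Set $\kappa=\sqrt{m/n}$, $k=\nu+1$ and
$$T_*=\min\Big\{\varepsilon_1^{-1/(2s+2\beta+1)},\ \varepsilon_2^{-1/(2s+4\beta+1)},\ \varepsilon_3^{-1/(2\beta)}\Big\}. \tag{5}$$
On an interval $J$, write $\langle h\rangle=|J|^{-1}\int_Jh$ and $\|h\|^2=\langle|h|^2\rangle$. Let $\mathcal P$ be the space of complex polynomials of degree less than $k$. Let $\Pi$ be the orthogonal projection in $L^2(J)$ onto the polynomials of degree at most $2k$.

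**Algorithm 1.**

1. If $T_*<1$, return zero. Otherwise let $T$ be the largest of $1,2,4,\dots$ not exceeding $T_*$.
2. Form the blocks $I_1=[0,1]$ and $I_\tau=(\tau/2,\tau]$ for $\tau=2,4,\dots,T$. Cut each block into $T$ equal windows $J$.
3. On each window compute $\widehat A=\|\Pi\widehat p_1\|$. Let $\widetilde P$ be the minimizer of least norm, over $P\in\mathcal P$, of
$$\|\Pi(\widehat p_1-P\widehat p_0)\|\ \ \text{if }\widehat A\le\kappa,\qquad\|\Pi(\widehat p_2-P\overline{\widehat p_1})\|\ \ \text{if }\widehat A>\kappa .$$
4. On that window put $\widehat a=\widetilde P$ if $\|\widetilde P\|\le4\widehat A/d_0^2$, and $\widehat a=0$ otherwise.
5. Return $\widehat f(x)=\pi^{-1}\operatorname{Re}\int_0^Te^{-itx}\widehat a(t)\,dt$ for $|x|\le1$, and zero elsewhere.

## 4. An example

Take $\beta=2$, the order of the Laplace distribution, and $s=2$, and assume (B). The bound (3) tends to zero when $\min\{n,m\}\gg\sigma^4$. The exact condition is $\min\{n,m\}\gg\sigma^3$ together with $nm\gg\sigma^7$.

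If $n=m\asymp\sigma^{15/4}$ and $\sigma\to\infty$, the minimax risk over $\mathcal F^0$ has order $\sigma^{-2/13}$. With a known error distribution it would be $O(\sigma^{-1/3})$. The estimator (2) is inconsistent for all deterministic bandwidths.

If $n\asymp\sigma^5$ and $m\asymp\sigma^{7/2}$, the minimax risk over $\mathcal F^0$ has order $\sigma^{-6/13}$. Here (2) is inconsistent under every bandwidth selector, including the SIMEX-type bootstrap of Wang and Ye (2012).

Our results do not cover supersmooth errors, orders $\beta\le1$, or adaptation to the class parameters. On the full class $\mathcal F$ they give the consistency boundary but not the exact rate.

## 5. Proofs

We first collect some facts for the upper bounds. Apply Parseval's identity to the condition defining $\mathcal F$ and average over $\delta\in[0,2/T]$. This gives $\int_{|t|>T}t^{2\nu}|a|^2\lesssim T^{-2\alpha}$ for all $T>0$. Hence
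$$\int|a|^2\lesssim1,\qquad\int_{|t|>T}|a|^2\lesssim T^{-2s},\qquad\text{and}\quad\int|t|^{2s}|a|^2\lesssim1\ \text{ if }\alpha=0. \tag{6}$$
As $\beta>1$, Fourier inversion shows that the densities of $U$ and $W$ are $\lesssim1/\sigma$.

**Lemma 5.1.** *Let $V$ be $U$ or $W$, and let $\xi=w(\widehat\varphi_V-\varphi_V)$ be computed from $N$ observations.*

*(a) $\mathbb E|\xi(t)|^2\le w(t)^2/N$. For deterministic $h\in L^2$ of bounded support, $\mathbb E|\int\xi h|^2\lesssim(N\sigma)^{-1}\int w^2|h|^2$.*

*(b) Let $J$ have length $\delta\le3N/\sigma$, let $w\le\bar w$ on $J$, and let $v\in L^2(J)$ be deterministic. Put $G(x)=\langle e^{itx}\xi v\rangle$ and $\eta=\bar w\|v\|(N\sigma\delta)^{-1/2}$. For $q\ge2$,*
$$\sup_x\mathbb E|G(x)|^q\le C_q\eta^q,\qquad\int\mathbb E|G(x)|^q\,dx\le C_q\sigma\eta^q .$$

*Proof.* The first claim in (a) is immediate. The variable $\int\xi h$ is a centred average of $N$ copies of $\int e^{itV}wh\,dt$, so the second follows from the density bound and Parseval's identity.

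In (b), $G(x)$ is a centred average of copies of $H(V+x)$, where $H(x)=\langle e^{itx}wv\rangle$. We have $\sup|H|\le\bar w\|v\|\lesssim N\eta$ and $\int|H|^2\lesssim N\sigma\eta^2$. Thus $v_2(x)=N^{-1}\mathbb E|H(V+x)|^2$ satisfies $v_2\lesssim\eta^2$ and $\int v_2\lesssim\sigma\eta^2$.

Rosenthal's (1970) inequality states that independent centred variables satisfy $\mathbb E|\sum Y_i|^q\le C_q\{(\sum\mathbb E|Y_i|^2)^{q/2}+\sum\mathbb E|Y_i|^q\}$. It gives $\mathbb E|G(x)|^q\le C_q\eta^{q-2}v_2(x)$, and both claims follow. ∎

Write $y=a\theta+\xi$, $y'=a\theta+\xi'$, $z=\theta+\zeta$ and $z'=\theta+\zeta'$. The four errors are independent, and
$$\begin{aligned}
\widehat p_0-p_0&=\theta\overline{\zeta'}+\zeta\bar\theta+\zeta\overline{\zeta'},\\
\widehat p_1-p_1&=a\theta\bar\zeta+\xi\bar\theta+\xi\bar\zeta,\\
\widehat p_2-p_2&=a\theta\overline{\xi'}+\xi\bar a\bar\theta+\xi\overline{\xi'}.
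\end{aligned} \tag{7}$$
For an interval of length $\delta$ on which $w\le\bar w$, put
$$\eta_1^2=\frac{\bar w^2}{n\sigma\delta},\qquad\eta_2^2=\frac{\bar w^4}{nm\sigma\delta},\qquad\eta_3^2=\frac{\bar w^2}{m\sigma\delta}. \tag{8}$$
Average the terms of (7) against a bounded deterministic function. By Lemma 5.1, the terms linear in $\xi,\xi'$ have root mean square $O(\eta_1)$, and those linear in $\zeta,\zeta'$ have root mean square $O(\eta_3)$. For the three products, condition on one factor and then use the first part of (a). This gives $O(\eta_2/\kappa)$, $O(\eta_2)$ and $O(\kappa\eta_2)$, respectively. Note that $\kappa\eta_3=\eta_1$.

### Proof of Theorem 2.1(i)

In this proof constants depend only on $s$ and $\beta$. We write $u\preceq v$ if $|u^{(i)}|\lesssim v$ for $0\le i\le4$.

**Step 1: the target densities.** Fix an even integer $q\ge s+2\beta+5$. Fix an even $C^\infty$ function $\chi$ that is positive on $(-\frac12,\frac12)$, zero elsewhere, and equal to one on $[-\frac14,\frac14]$.

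Let $f_0$ be the density proportional to the product of $\chi*\chi$ and the positive density with characteristic function $(1+t^2)^{-q/2}$. It is supported on $[-1,1]$ and bounded away from zero on $[-\frac12,\frac12]$. Its transform is a multiple of the convolution of $(1+t^2)^{-q/2}$ with the nonnegative Schwartz function $\varphi_\chi^2$. Therefore $\varphi_{f_0}\asymp(1+|t|)^{-q}$ and $\varphi_{f_0}\preceq(1+|t|)^{-q}$.

Let $\mathcal T$ be a finite subset of $\{1,2,4,\dots\}$, with a single element if $\alpha=0$. Put $\gamma_\tau=\tau^{-s-1/2}$ and
$$f_*(x)=c_*\Big\{f_0(x)+\sum_{\tau\in\mathcal T}\gamma_\tau\,\tau f_0(\tau x)\Big\},$$
where $c_*\asymp1$ is the normalizing constant. Its transform $a_*$ satisfies
$$a_*\asymp(1+|t|)^{-q}+\sum_{\tau\in\mathcal T}\gamma_\tau(1+|t|/\tau)^{-q}\lesssim(1+|t|)^{-s-1/2},\qquad a_*\preceq a_* . \tag{9}$$

For $j\ge1$ let $\Delta_j=(4\pi j)^{-q}\{\chi(x)\cos(4\pi jx)\}^{(q)}$. Its transform is $\pm\frac12\{t/(4\pi j)\}^q\{\varphi_\chi(t-4\pi j)+\varphi_\chi(t+4\pi j)\}$. Since $\varphi_\chi$ is a Schwartz function,
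$$\varphi_{\Delta_j}\preceq(1+|t|/j)^{-q}D_j(t),\qquad D_j(t)=\frac{\min\{1,|t|/j\}^{q-4}}{(1+||t|-4\pi j|)^2}. \tag{10}$$
From the definition of $D_j$,
$$\sum_jD_j\lesssim1,\qquad\int D_j(t)^2|t|^{-b}dt\lesssim j^{-b}\quad\text{for }0\le b\le4\beta+2s+1. \tag{11}$$

For $|\lambda_j|\le c_1$ define
$$f_\lambda=f_*+c_*\sum_{\tau\in\mathcal T}\gamma_\tau\sum_{\tau\le j<2\tau}\lambda_j\Delta_j,$$
with transform $a_\lambda$. The perturbation has integral zero and is supported on $[-\frac12,\frac12]$. It is bounded by a multiple of $c_1\sum\tau^{1/2-s}\lesssim c_1$. So $f_\lambda$ is a uniformly bounded density when $c_1$ is small.

By (9)–(11), $a_\lambda-a_*\preceq c_1a_*$. For small $c_1$, the real even function $\psi_\lambda=a_*/a_\lambda$ therefore satisfies
$$\tfrac12\le\psi_\lambda\le2,\qquad\psi_\lambda-1\preceq c_1,\qquad\psi_\lambda(t)-1=O(t^q)\ \text{ as }t\to0 .$$
If $\alpha>0$, (9) gives $\int t^{2\nu}a_\lambda^2\min\{1,t^2\delta^2\}dt\lesssim|\delta|^{2\alpha}$. If $\alpha=0$, it gives $\int t^{2\nu}a_\lambda^2\lesssim1$, since $\mathcal T$ has one element. Hence $f_\lambda\in\mathcal F^0$ for all $B$ above a constant $B_*$.

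**Step 2: the error distributions.** The density $g_0(x)=(2/\pi)(1+x^2)^{-2}$ has variance one and transform $\varphi_0(u)=(1+|u|)e^{-|u|}$. Fix a smooth $\varrho\ge0$ that vanishes on $[0,1]$ and equals $u^{-\beta}$ for $u\ge2$. Fix a smooth real function $\omega$ supported on $[-2,2]$ and equal to one on $[-1,1]$. For $\vartheta_l\in[-\pi,\pi]$ put
$$\Phi(u)=\varphi_0(u)+d\varrho(u)e^{i\Theta(u)},\qquad\Theta(u)=\sum_{l=l_0}^{l_1}\vartheta_l\,\omega(u-l),\qquad u\ge0,$$
and set $\Phi(-u)=\overline{\Phi(u)}$. We use two families of models, both with $f_X=f_\lambda$:
$$\text{family 1: }\ \varphi_Z(u)=\Phi(u),\qquad\qquad\text{family 2: }\ \varphi_Z(u)=\Phi(u)\psi_\lambda(u/\sigma).$$

Because $\beta>1$ and $\sigma\ge1$, the function $\varphi_Z-\varphi_0$ and its first four derivatives have $L^1$ norms $\lesssim d+c_1$, uniformly in $l_0$ and $l_1$. The singularity of $\varphi_0$ at zero is harmless, since $\psi_\lambda-1$ vanishes there to order $q$. For small $d$ and $c_1$, the inverse transform of $\varphi_Z$ thus lies between $g_0/2$ and $3g_0/2$. It is a density with variance one, since $\varphi_Z=\varphi_0+O(u^q)$ at zero.

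Choose $l_0\ge4$ so that $\varphi_0\le d\varrho/2$ on $[l_0-2,\infty)$. As $\Theta=0$ on $[0,l_0-2]$, we get $|\varphi_Z|\asymp(1+|u|)^{-\beta}$ everywhere. This fixes $d_*$ and $d^*$. Finally, take $l_1>l_0$ so large that $\int_{l_1}^\infty u^{-2\beta}du\le(\sigma\max\mathcal T)^{-4\beta}$.

Divide the observations by $\sigma$. We then have $n_1=n$ observations $V_{1k}$ from a density $g_1$, and $n_2=m$ observations $V_{2k}$ from a density $g_2$. Both densities are $\asymp(1+x^2)^{-2}$, since $|X/\sigma|\le1$. Their transforms are $M_i(u/\sigma)\Phi(u)$, where
$$(M_1,M_2)=(a_\lambda,1)\ \text{ in family 1},\qquad(M_1,M_2)=(a_*,\psi_\lambda)\ \text{ in family 2}.$$
In family $\iota$, only $g_\iota$ depends on $\lambda$.

Fix $\tau\in\mathcal T$ and $j\in[\tau,2\tau)$, and let a dot denote $\partial/\partial\lambda_j$. Put $\Gamma_1=\gamma_\tau$ and $\Gamma_2=1$. By (9) and (10),
$$M_1\preceq(1+|t|)^{-s-1/2},\qquad M_2\preceq1,\qquad\dot M_\iota\preceq\Gamma_\iota D_j . \tag{12}$$

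**Step 3: the information inequality.** Give the $\lambda_j$ the density $\pi_0(\lambda)=c_1^{-1}\cos^2\{\pi\lambda/(2c_1)\}$ on $[-c_1,c_1]$. Give the $\vartheta_l$ the uniform law, and take all of these variables independent. Let $\mathcal L$ be the likelihood given $(\lambda,\vartheta)$.

Suppose that a function $S$ of the data and the parameters satisfies
$$\mathbb E(S\mid\lambda,\vartheta)=0,\qquad\int\dot{\mathcal L}\,d\vartheta=\int\mathcal LS\,d\vartheta. \tag{13}$$
For a bounded statistic $F$, integration by parts in $\lambda_j$ gives
$$\mathbb E\big[(F-\lambda_j)\{S+\pi_0'(\lambda_j)/\pi_0(\lambda_j)\}\big]=1 .$$
Differentiation under the integral is allowed because the densities and their parameter derivatives are $O((1+x^2)^{-2})$. By the Cauchy–Schwarz inequality,
$$\mathbb E(F-\lambda_j)^2\gtrsim(1+\mathbb ES^2)^{-1}.$$
Truncating $F$ to $[-c_1,c_1]$ extends this to all statistics.

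On $[-\frac14,\frac14]$ the functions $\Delta_j=\pm\cos(4\pi jx)$ are orthogonal, with squared norm $\frac14$. Suppose that, in one of the families, every $j\in[\tau,2\tau)$ admits an $S$ with $\mathbb ES^2\lesssim\mathcal I_\tau$. Bessel's inequality then yields
$$R(\mathcal F^0)\gtrsim\sum_{\tau\in\mathcal T}\frac{\tau\gamma_\tau^2}{1+\mathcal I_\tau}=\sum_{\tau\in\mathcal T}\frac{\tau^{-2s}}{1+\mathcal I_\tau}. \tag{14}$$

**Step 4: two choices of $S$.** Write $S(h)=\sum_k(h/g_\iota)(V_{\iota k})$, and put
$$\|h\|_*^2=\int h^2(1+x^2)^2dx\lesssim\sum_{i=0}^2\int|\varphi_h^{(i)}|^2 .$$
The ordinary score $S(\dot g_\iota)$ satisfies (13). By (11) and (12),
$$\mathbb ES(\dot g_\iota)^2\lesssim n_\iota\Gamma_\iota^2\int D_j(u/\sigma)^2|u|^{-2\beta}du\lesssim n_\iota\Gamma_\iota^2\,\sigma^{1-2\beta}\tau^{-2\beta}. \tag{15}$$

For the second choice, take a smooth partition of unity $\chi_l=\chi_0(\cdot-l)$, $l\in\mathbb Z$, with $\chi_0$ supported on $[-1,1]$. For $l_0\le l\le l_1$, let $h_l$ be the real function whose transform for $u\ge0$ is
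$$\dot M_\iota(u/\sigma)\,\chi_l(u)\,d\varrho(u)e^{i\Theta(u)} .$$
Put $h_0=\dot g_\iota-\sum_{l=l_0}^{l_1}h_l$.

On the support of $\chi_l$, the factor $e^{i\Theta}$ equals $e^{i\vartheta_l}$ times a function free of $\vartheta_l$. Hence the primitive $H_l=\int_{-\pi}^{\vartheta_l}h_l\,d\vartheta_l$ vanishes at both $\vartheta_l=-\pi$ and $\vartheta_l=\pi$.

Write $\partial_l=\partial/\partial\vartheta_l$. The product $\mathcal LS(H_l)$ is a sum of copies of $\mathcal L$, each with one factor $g_\iota$ replaced by $H_l$. The product rule gives
$$\partial_l\{\mathcal LS(H_l)\}=\mathcal L\{S(h_l)+S_l\},\qquad S_l=\sum_k\ \sum_{(i,k')\ne(\iota,k)}\frac{H_l}{g_\iota}(V_{\iota k})\,\frac{\partial_lg_i}{g_i}(V_{ik'}).$$
The left side integrates to zero in $\vartheta_l$. Moreover $h_0$, $H_l$ and $\partial_lg_i$ all have integral zero in $x$. Therefore
$$S=S(h_0)-\sum_lS_l$$
satisfies (13).

Given the parameters, the double sums are degenerate $U$-statistics. With $\|\cdot\|_*$ also denoting the tensor product norm, we obtain
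$$\mathbb E(S^2\mid\lambda,\vartheta)\lesssim n_\iota\|h_0\|_*^2+\sum_{i=1}^2n_\iota n_i\Big\|\sum_lH_l\otimes\partial_lg_i\Big\|_*^2 .$$
Multiplication by $1+x^2$ does not enlarge the support of a Fourier transform. So $H_l$ and $H_{l'}$ are orthogonal for $\|\cdot\|_*$ when $|l-l'|\ge2$, and the last squared norm is at most $3\sum_l\|H_l\|_*^2\|\partial_lg_i\|_*^2$. By (12),
$$\|H_l\|_*^2\lesssim\Gamma_\iota^2\int_{l-1}^{l+1}D_j(u/\sigma)^2u^{-2\beta}du,$$
$$\|\partial_lg_1\|_*^2\lesssim l^{-2\beta}(l/\sigma)^{-2s-1},\qquad\|\partial_lg_2\|_*^2\lesssim l^{-2\beta}.$$
By (11), the sum over $l$ is $\lesssim\Gamma_\iota^2\gamma_\tau^2\sigma^{1-4\beta}\tau^{-4\beta}$ for $i=1$, and $\lesssim\Gamma_\iota^2\sigma^{1-4\beta}\tau^{-4\beta}$ for $i=2$.

The transform of $h_0$ and its first two derivatives are bounded by a multiple of
$$\Gamma_\iota D_j(u/\sigma)\big\{\varphi_0(u)+|u|^{-\beta}1(|u|\ge l_1)\big\}.$$
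Since $D_j(t)\le\min\{1,(|t|/j)^{2\beta}\}$, the choice of $l_1$ gives $\|h_0\|_*^2\lesssim\Gamma_\iota^2(\sigma\tau)^{-4\beta}$. Altogether,
$$\mathbb ES^2\lesssim n_\iota\Gamma_\iota^2\,(n\gamma_\tau^2+m)\,\sigma^{1-4\beta}\tau^{-4\beta}. \tag{16}$$

**Step 5: conclusion.** The factor $n_\iota\Gamma_\iota^2$ equals $n\gamma_\tau^2$ in family 1 and $m$ in family 2. Let $\mathcal T=\{\tau\}$. We may use (15) in family 1, or (16) in the family with the smaller factor, or (15) in family 2. These choices allow, respectively,
$$\mathcal I_\tau=\frac{\tau^{-2s-2\beta-1}}{\varepsilon_1},\qquad\mathcal I_\tau=\frac{\tau^{-2s-4\beta-1}}{\varepsilon_2},\qquad\mathcal I_\tau=\frac{\tau^{-2\beta}}{\varepsilon_3}.$$
Take the least $\tau\in\{1,2,4,\dots\}$ with $\tau\ge T_*$. One of the three values is at most one, so (14) gives $R(\mathcal F^0)\gtrsim\min\{1,T_*^{-2s}\}$. The third choice with $\tau=1$ gives $R(\mathcal F^0)\gtrsim\min\{1,\varepsilon_3\}$.

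If $s=\beta$, $\alpha>0$ and $\varepsilon_3\le1$, let $\mathcal T$ contain all $\tau\le\varepsilon_3^{-1/(2\beta)}$ and use (15) in family 2. Each term of (14) is then at least $\varepsilon_3/2$, and there are $\asymp\ell$ terms. Together these bounds give $R(\mathcal F^0)\gtrsim r$. ∎

### Proof of Theorem 2.1(ii)

If $T_*<1$, then $r=1$ and the zero estimator has risk at most $B$. Assume $T_*\ge1$. Then $n,m\ge\sigma$, so Lemma 5.1 applies on every window.

**Step 1: errors on one window.** Let $J\subset I_\tau$. It has length $\delta\asymp\tau/T$, with $\delta\le1$, and we may take $\bar w=(2\sigma\tau)^\beta$. Thus
$$\eta_1^2\asymp\varepsilon_1\tau^{2\beta-1}T,\qquad\eta_2^2\asymp\varepsilon_2\tau^{4\beta-1}T,\qquad\eta_3^2\asymp\varepsilon_3\tau^{2\beta-1}T\lesssim1. \tag{17}$$
Let $Q\in\mathcal P$ be the Taylor polynomial of $a$ at an endpoint of $J$. Put $A=\|Q\|$ and $\rho=\sup_J|a-Q|$, so that $\rho\le\delta^k\|a^{(k)}\|$.

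For polynomials of bounded degree, rescaling and compactness give $\sup_J|P|\asymp\|P\|$ and $\|P_1P_2\|\asymp\|P_1\|\|P_2\|$, uniformly in $J$. If $P$ has degree at most $2k$, then
$$d_0^2\|P\|\le\|\Pi(Pp_0)\|\le d_1^2\|P\|, \tag{18}$$
where the lower bound follows by taking the inner product with $P$.

Let $[h]$ be the supremum of $|\langle hP\rangle|$ over polynomials of degree at most $3k$ with $\|P\|\le1$. Then $[\bar h]=[h]$, $\|\Pi h\|\le[h]$, and $\|\Pi(Ph)\|\lesssim\|P\|[h]$ for $P\in\mathcal P$. Define $Y=[Q\theta\bar\zeta]$ and
$$\Omega=\rho+\kappa[\widehat p_0-p_0]+[\widehat p_1-Qp_0-Q\theta\bar\zeta]+\frac{[\widehat p_2-|Q|^2p_0]}{A+\rho+\kappa}.$$
Apply (7) and Lemma 5.1 to an orthonormal basis of the polynomials in the definition of $[\cdot]$. Since $\sup_J|a|\lesssim A+\rho$ and $\eta_3\lesssim1$, we get
$$\mathbb E\Omega^2\lesssim\rho^2+\eta_1^2+\eta_2^2,\qquad\mathbb EY^4\lesssim A^4\eta_3^4. \tag{19}$$

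**Step 2: linearization.** Suppose $A>0$, and define $MP=\Pi(P\bar Qp_0)$ on $\mathcal P$. By (18), all singular values of $M$ are $\asymp A$. Write $M^+=(M^*M)^{-1}M^*$ and
$$\Lambda\zeta=-M^+\Pi(|Q|^2\bar\theta\zeta).$$
Then $\Lambda$ is a deterministic linear operator on $L^2(J)$ of norm $\lesssim A$, and $\|\Lambda\zeta\|\lesssim Y$. If $A=0$, set $\Lambda=0$ and $Y^2/A=0$. We claim that
$$\|\widehat a-Q-\Lambda\zeta\|\lesssim\Omega+Y^2/A+Y\,1(A\le2\kappa/d_0^2). \tag{20}$$

By (18), $d_0^2A-Y-\Omega\le\widehat A\le d_1^2A+Y+\Omega$. In view of step 4 of the algorithm, the left side of (20) is always $\lesssim A+Y+\Omega$.

Let $c_0$ be a small constant. Suppose first that $Y+\Omega\ge c_0A$. Then either $Y\le\Omega$ or $Y\ge c_0A/2$, and in both cases $A+Y+\Omega\lesssim\Omega+Y^2/A$. So (20) holds.

Now suppose that $Y+\Omega<c_0A$. Then $d_0^2A/2\le\widehat A\le2d_1^2A$ and $\rho\le A$. Also $\widehat a=\widetilde P$ whenever $\|\widetilde P-Q\|\le A$. There are two cases.

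*Case $\widehat A\le\kappa$.* Here $A\le2\kappa/d_0^2$, so $[\widehat p_0-p_0]\lesssim\Omega/A\le c_0$. For small $c_0$, the map $P\mapsto\Pi(P\widehat p_0)$ is bounded below by $d_0^2/2$. The residual at $Q$ satisfies $\|\Pi(\widehat p_1-Q\widehat p_0)\|\lesssim Y+\Omega$. Hence $\|\widetilde P-Q\|\lesssim Y+\Omega$. For small $c_0$ this gives $\widehat a=\widetilde P$, and (20) follows.

*Case $\widehat A>\kappa$.* Here $\kappa\lesssim A$, so $[\widehat p_2-|Q|^2p_0]\lesssim A\Omega$. The residual $E=\Pi(\widehat p_2-Q\overline{\widehat p_1})$ therefore satisfies
$$\|E+\Pi(|Q|^2\bar\theta\zeta)\|\lesssim A\Omega,\qquad\|E\|\lesssim A(Y+\Omega).$$
The map $\widehat MP=\Pi(P\overline{\widehat p_1})$ satisfies $\|\widehat M-M\|\lesssim Y+\Omega$. For small $c_0$ it is injective, with $\|\widehat M^+\|\lesssim1/A$ and $\|\widehat M^+-M^+\|\lesssim(Y+\Omega)/A^2$. Since $\widetilde P-Q=\widehat M^+E$, we again have $\widehat a=\widetilde P$, and
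$$\|\widehat a-Q-\Lambda\zeta\|\lesssim(Y+\Omega)^2/A+\Omega\lesssim Y^2/A+\Omega .$$
This proves (20). Combining it with (19) and $\kappa\eta_3=\eta_1$ gives
$$\mathbb E\|\widehat a-a-\Lambda\zeta\|^2\lesssim\rho^2+\eta_1^2+\eta_2^2+A^2\eta_3^4. \tag{21}$$

**Step 3: summation.** Put $\mu_\tau=\int_{I_\tau}(|a|^2+|a^{(k)}|^2)$. On the support of $f_X$, the function $x^k$ agrees with a fixed smooth compactly supported function. So $a^{(k)}=a*h$ for a fixed Schwartz function $h$, and $|a^{(k)}|^2\lesssim|a|^2*|h|$. Therefore (6) gives
$$\mu_\tau\lesssim\tau^{-2s},\qquad\text{and}\quad\sum_\tau\tau^{2s}\mu_\tau\lesssim1\ \text{ if }\alpha=0. \tag{22}$$

Over the windows of $I_\tau$ we have $\sum\delta A^2\lesssim\mu_\tau$ and $\sum\delta\rho^2\lesssim(\tau/T)^{2k}\mu_\tau$. Moreover $\eta_3^4\lesssim\varepsilon_3\tau^{2\beta}$, because $\varepsilon_3\tau^{2\beta-2}T^2\le\varepsilon_3T^{2\beta}\le1$. Let $\Lambda$ act window by window, and put $\Sigma=\varepsilon_3\sum_{\tau\le T}\tau^{2\beta}\mu_\tau$. From (5), (17), (21) and $k>s$,
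$$\mathbb E\int_0^T|\widehat a-a-\Lambda\zeta|^2\lesssim T^{-2s}+\varepsilon_1T^{2\beta+1}+\varepsilon_2T^{4\beta+1}+\Sigma\lesssim T^{-2s}+\Sigma. \tag{23}$$

It remains to treat the linear term. For fixed $x$ we can write $\int_0^Te^{-itx}\Lambda\zeta\,dt=\int_0^T\zeta h_x\,dt$, where $h_x$ is deterministic and $\int_J|h_x|^2\lesssim\delta A^2$ on each window. By Lemma 5.1(a), its second moment is $\lesssim\Sigma$.

Integrate this bound over $x\in[-1,1]$. Use Parseval's identity for the remainder (23), and (6) for the frequencies above $T$. The risk is then $\lesssim T^{-2s}+\Sigma$.

We have $T^{-2s}\lesssim r$. If $s<\beta$, (22) gives $\Sigma\lesssim\varepsilon_3T^{2\beta-2s}\le T^{-2s}$. If $s\ge\beta$, it gives $\Sigma\lesssim\ell\varepsilon_3\lesssim r$. ∎

### Proof of Theorem 2.2

Necessity follows from Theorem 2.1(i). For sufficiency we locate the concentrated part of $f_X$, passing from coarse scales to fine ones.

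Say that a set $S$ *captures* $f$ at $(L,\gamma)$ if $\int_{I\setminus S}f\le\gamma$ for every interval $I$ of length $L$. Say that $S$ has *size* $M\ge1$ at scale $L$ if it can be covered by $M$ intervals of length $L$, or if $\sigma\le ML$. Let $\langle\cdot\rangle_L$ denote the average over $[-1/L,1/L]$.

**Lemma 5.2.** *Let $0<L\le\sigma$ and $\gamma>0$, and let $S$ be a fixed Borel set of size $M$ at scale $L$. From samples of sizes $n',m'\ge2\sigma/L$, one can construct $\widetilde f\in\mathcal F$, with transform $\widetilde a$, that has the following property. Whenever $f_X\in\mathcal F$, $Z\in\mathcal G$ and $S$ captures $f_X$ at $(L,\gamma)$,*
$$\langle|a-\widetilde a|^4\rangle_L\lesssim\sqrt\gamma+\Xi .$$
*Here $\Xi\ge0$ satisfies $\mathbb E\Xi\le C_qM^{3/q}\eta$ for every $q\ge2$, where*
$$\eta^2=\frac{(\sigma/L)^{2\beta-1}}{\min\{n',m'\}}+\frac{(\sigma/L)^{4\beta-1}}{n'm'} .$$

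*Proof.* Let $S^*$ be the set of sums of at most three elements of $S\cup(-S)$. Put $|h|_S=\sup_{x\in S^*}|\langle e^{itx}h\rangle_L|$, so that $|\bar h|_S=|h|_S$. Let $\mathcal J=\{0,1\}$ if $m'\ge n'$, and $\mathcal J=\{1,2\}$ otherwise. Define
$$\Xi=\eta+\sum_{i\in\mathcal J}|\widehat p_i-p_i|_S .$$

For $G$ as in Lemma 5.1(b) and an interval $I$ of length $L$,
$$\sup_I|G|^q\le C_qL^{-1}\int_I(|G|^q+|LG'|^q).$$
The function $LG'$ has the same form as $G$, with $v$ replaced by $iLtv$. Sum this inequality over $O(M^3)$ intervals covering $S^*$, or over a partition of the line if $\sigma\le ML$. Lemma 5.1(b) shows that the supremum over $S^*$ costs at most a factor $C_qM^{3/q}$ over the pointwise bound.

Apply this to the terms of (7), with $\delta=2/L$ and $\bar w=(2\sigma/L)^\beta$, conditioning on one factor in each product. With our choice of $\mathcal J$, all the pointwise bounds listed after (8) that occur are $O(\eta)$. This proves the bound on $\mathbb E\Xi$.

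Consider the pairs in $\mathcal F\times\mathcal G$ whose density is captured by $S$ at $(L,\gamma)$. Choose one whose functions $\widetilde p_i$ minimize $\sum_{i\in\mathcal J}|\widehat p_i-\widetilde p_i|_S$ to within $\eta$, and let $\widetilde f$ be its density. Searching a countable dense subfamily makes the choice measurable. If there is no such pair, return a fixed member of $\mathcal F$. When the true pair is eligible, $|p_i-\widetilde p_i|_S\le2\Xi$ for $i\in\mathcal J$.

With $\Delta=a-\widetilde a$, we have the identities
$$\begin{aligned}
|\Delta|^2p_0&=\bar\Delta\{(p_1-\widetilde p_1)-\widetilde a(p_0-\widetilde p_0)\},\\
|a\Delta|^2p_0&=a\bar\Delta\{(p_2-\widetilde p_2)-\widetilde a\,\overline{(p_1-\widetilde p_1)}\},\\
|\widetilde a\Delta|^2\widetilde p_0&=\widetilde a\bar\Delta\{(p_2-\widetilde p_2)-a\,\overline{(p_1-\widetilde p_1)}\}.
\end{aligned}$$
If $m'\ge n'$, use the first identity and $|\Delta|^4\le4|\Delta|^2$. Otherwise use the other two and $|\Delta|^4\le2|a\Delta|^2+2|\widetilde a\Delta|^2$. In either case $\langle|\Delta|^4\rangle_L$ is at most a constant times a sum of boundedly many terms $|\langle Ph\rangle_L|$. Here $P$ is a product of at most three of $a$, $\widetilde a$ and their conjugates. The function $h$ is $p_i-\widetilde p_i$ or its conjugate, with $i\in\mathcal J$, so $|h|\lesssim1$.

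If a measure $\mu$ of mass at most one gives mass at most $\gamma$ to every interval of length $L$, then
$$\langle|\varphi_\mu|^2\rangle_L\lesssim L\int e^{-L^2t^2/2}|\varphi_\mu|^2dt=\sqrt{2\pi}\iint e^{-(x-x')^2/(2L^2)}d\mu(x)\,d\mu(x')\lesssim\gamma .$$
So replacing $f_X$ and $\widetilde f$ in $P$ by their restrictions to $S$ changes $\langle Ph\rangle_L$ by $O(\sqrt\gamma)$. After this replacement, $P$ is the transform of a measure of mass at most one carried by $S^*$. Then $|\langle Ph\rangle_L|\le|h|_S\le2\Xi$. ∎

Suppose now that $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3\to0$. Note that $\min\{n,m\}\ge\sigma/\varepsilon$. Fix a large $L_0$ and put
$$L_i=L_0^{16^i},\qquad\gamma_i=L_i^{-(\beta-1)/16},$$
so that $\gamma_{i+1}=\gamma_i^{16}$. Let $N$ be the first index with $L_N>\sigma$, and let $S_N=\mathbb R$.

For $i=N-1,\dots,0$ we construct a set $S_i$ that is a union of $O(1/\gamma_i)$ intervals of length $2L_i$. Stage $i$ uses $\lfloor n/L_i\rfloor$ and $\lfloor m/L_i\rfloor$ fresh observations. These numbers are at least $2\sigma/L_i$ when $\varepsilon\le1/4$, and all stages together use at most half of each sample.

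At stage $i$, condition on the earlier stages and apply Lemma 5.2 with $L=L_i$, $S=S_{i+1}$ and $\gamma=\gamma_{i+1}$. We have
$$\eta\lesssim\sqrt\varepsilon\,L_i^{1-\beta}=\sqrt\varepsilon\,\gamma_i^{16},\qquad M\lesssim L_{i+1}/\gamma_{i+1}=L_i^{15+\beta}.$$
Choose $q$, depending only on $\beta$, so that $M^{3/q}\lesssim\gamma_i^{-4}$. Suppose that $S_{i+1}$ captures $f_X$ at $(L_{i+1},\gamma_{i+1})$, and hence at $(L_i,\gamma_{i+1})$. By Markov's inequality, $\Xi\le\gamma_i^8$ except with probability $O(\sqrt\varepsilon\,\gamma_i^4)$. Outside that event,
$$\langle|a-\widetilde a|\rangle_{L_i}\lesssim\gamma_i^2. \tag{24}$$

Let $K_0(x)=5\sin^2(x/2)/x^2$. This function is at least one on $[-1,1]$, and its transform is bounded and supported on $[-1,1]$. For $l\in\mathbb Z$ put $u_l(f)=\int K_0(x/L_i-l)f(x)\,dx$. Then $\sum_lu_l(f)\lesssim1$ for every density $f$. Define
$$S_i=\bigcup\big\{[(l-1)L_i,(l+1)L_i]:\ u_l(\widetilde f)\ge\gamma_i/2\big\}.$$
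This is a union of $O(1/\gamma_i)$ intervals, as required.

Under (24), $|u_l(f_X)-u_l(\widetilde f)|\lesssim\gamma_i^2$ for all $l$. The difference is therefore at most $\gamma_i/2$ if $L_0$ is large. Every interval of length $L_i$ lies in some $[(l-1)L_i,(l+1)L_i]$. The latter either belongs to $S_i$ or has $f_X$-mass at most $u_l(f_X)\le\gamma_i$. Thus $S_i$ captures $f_X$ at $(L_i,\gamma_i)$. By induction and the summability of $\gamma_i^4$, the set $S_0$ captures $f_X$ at $(L_0,\gamma_0)$ with probability $1-O(\sqrt\varepsilon)$.

Finally, fix $T\ge1$. For small $\varepsilon$ we may apply Lemma 5.2 to the unused observations, with $L=1/T$, $S=S_0$ and $\gamma=\gamma_0$. The size $M$ is bounded in terms of $L_0$ and $T$, including when $N=0$, and $\eta\to0$. Since $|a-\widetilde a|\le2$ always, we get
$$\mathbb E\langle|a-\widetilde a|^4\rangle_{1/T}\lesssim\sqrt{\gamma_0}+o(1)$$
uniformly over $\mathcal F\times\mathcal G$. Both $f_X$ and $\widetilde f$ satisfy (6), so Parseval's identity gives
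$$\limsup R(\mathcal F)\lesssim T\gamma_0^{1/4}+T^{-2s}.$$
Let $L_0\to\infty$ and then $T\to\infty$. ∎

### Proof of Proposition 2.3

The ridge multiplier in (2) has modulus at most $\sqrt m$, and $|\varphi_K|\le\|K\|_1$. Let $\widehat a$ be the transform of the estimator. For a deterministic bandwidth, independence of the two samples gives
$$|\mathbb E\widehat a(t)|\le\|K\|_1\sqrt m\,|\varphi_Z(\sigma t)|\to0\qquad(t\ne0).$$
For an arbitrary bandwidth,
$$\mathbb E|\widehat a(t)|^2\le\|K\|_1^2\,m\{|\varphi_Z(\sigma t)|^2+n^{-1}\},$$
which tends to zero for $t\ne0$ if also $m\ll n$. In both cases Jensen's inequality gives $\liminf\mathbb E|\widehat a(t)-a(t)|^2\ge|a(t)|^2$ for $t\ne0$. Fatou's lemma and Parseval's identity complete the proof. ∎
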